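\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ulc}[1]{\mathrm{ULC}(#1)}

\title{Asymptotically sharp bounds on the Poincar\'e constant\\ of negatively related sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daly and Johnson showed that, under a negative dependence condition, the discrete Poincar\'e constant $R_W$ of a count $W$ is at most its mean. For a sum of negatively related indicators with means $p_i$ we prove that $R_W\le(\sqrt v+2p)^2$, where $v=\sum p_i(1-p_i)$ and $p=\max p_i$. Both the leading term $v$ and the order $p\sqrt v$ of the correction are optimal. The theorem also admits one summand that is not an indicator, and in this form it contains the Daly--Johnson theorem. For sums of independent indicators, and hence of strongly Rayleigh indicators, we prove that $\var W\le R_W\le\var W+2$, where the constant $2$ is optimal. We also sharpen the bound for ultra log-concave laws, and give applications to urn models, eigenvalue counts and Poisson approximation.
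\end{abstract}

\section{Introduction}

Let $W$ take values in $\Z^+=\{0,1,\ldots\}$, with mass function $P$ and finite mean $\lambda$, and write $\Delta g(k)=g(k+1)-g(k)$. The Poincar\'e constant $R_W$ is the least constant such that
\[
\var g(W)\le R_W\,\ep[\Delta g(W)^2]\qquad\text{whenever }\ep[g(W)^2]<\infty .
\]
Linear functions show that $R_W\ge\var W$. Let $W^\star$ have the size-biased mass function $kP(k)/\lambda$, and let $\le_{st}$ be the usual stochastic order. The main theorem of \citet{dj} states that
\begin{equation}\label{eq:dj}
W^\star\le_{st}W+1\quad\Longrightarrow\quad R_W\le\lambda .
\end{equation}
This is exact for Poisson variables. Its main applications, however, are to sums of indicators, for which the mean can be much larger than the variance. Our purpose is to bring the upper bound down to the scale of the variance.

Consider a vector $X=(X_0,X_1,\ldots,X_n)$, $n\ge0$, in which $X_0$ is $\Z^+$-valued with finite mean and $X_1,\ldots,X_n$ are indicators with means $p_1,\ldots,p_n$. We impose the hypothesis of \eqref{eq:dj} in each coordinate direction $e_i$:
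\begin{equation}\label{eq:hyp}
\ep[X_i\,\phi(X)]\le \ep X_i\;\ep\,\phi(X+e_i),\qquad i=0,\ldots,n,
\end{equation}
for every bounded increasing $\phi$ on $(\Z^+)^{n+1}$. Monotonicity is always meant coordinatewise and in the weak sense.

\begin{theorem}\label{thm:main}
Suppose that $X$ satisfies \eqref{eq:hyp}, and let $W=X_0+\cdots+X_n$ have mean $\lambda$. Put $v=\lambda-\sum_{i=1}^np_i^2$ and $p=\max_{1\le i\le n}p_i$, with $p=0$ if $n=0$. Then
\begin{equation}\label{eq:main}
R_W\le\big(\sqrt v+2p\big)^2 .
\end{equation}
\end{theorem}

For $n=0$ this is exactly \eqref{eq:dj}. For $X_0=0$, condition \eqref{eq:hyp} says that the indicators are negatively related, and $v=\sum p_i(1-p_i)$ is the variance that $W$ would have if they were independent. Hence no bound in terms of the $p_i$ can be smaller than $v$. A correction of order $p\sqrt v$ is also necessary (Lemma~\ref{lem:lower}), although we do not claim that the coefficient $2$ in \eqref{eq:main} is the best one. The gain requires a hypothesis on the vector: \eqref{eq:main} can fail if we know only that $W^\star\le_{st}W+1$ (Example~\ref{eg:tnd}). Theorem~\ref{thm:main} is deduced in Section~\ref{sec:proofs} from a more general criterion, Theorem~\ref{thm:crit}.

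Earlier work on discrete Poincar\'e inequalities includes the kernel method of \citet{klaassen}, on which \eqref{eq:dj} rests, and the Hardy inequality criteria of \citet{bg} and \citet{miclo}. \citet{dj2} relaxed the hypothesis of \eqref{eq:dj}, at the cost of a bound larger than $\lambda$. \citet{johnson} proved that $R_W\le1/c$ for $c$-log-concave laws, and \citet{gk} bounded the constant of a log-concave law by a large multiple of its variance. Entropy inequalities for ultra log-concave laws are studied by \citet{ls} and, together with weighted Poincar\'e inequalities in several dimensions, by \citet{cw}. \citet{daly} compares the entropy of a negatively related sum with that of a binomial variable. For general negatively related sums, which need not be log-concave, \eqref{eq:dj} is the best earlier bound in terms of the marginals that we know of.

For independent summands the correction in \eqref{eq:main} can be made bounded.

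\begin{theorem}\label{thm:ind}
Let $W$ have the law of a finite sum of independent indicators, with means at most $p\le1$. Then
\[
\var W\le R_W\le\var W+2p .
\]
In particular $R_W\le\var W+2$, and this constant $2$ cannot be reduced.
\end{theorem}

Section~\ref{sec:negdep} gives the bounds that hold under the standard notions of negative dependence. Section~\ref{sec:egs} treats sharpness and examples, and Section~\ref{sec:pois} treats Poisson approximation.

\section{Notions of negative dependence and the Poincar\'e constant}\label{sec:negdep}

\subsection{Negative relation}

\begin{definition}[see \citealp{bhj}]
Indicators $X_1,\ldots,X_n$ are \emph{negatively related} if $\ep[X_i\phi(X)]\le p_i\,\ep\phi(X)$ for each $i$ and each increasing $\phi$ that does not depend on the $i$th coordinate.
\end{definition}

This follows from \eqref{eq:hyp}. Conversely, let $X^{i\to1}$ be $X$ with its $i$th coordinate set to $1$. For any increasing $\phi$, negative relation gives
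\[
\ep[X_i\phi(X)]=\ep[X_i\phi(X^{i\to1})]\le p_i\,\ep\phi(X^{i\to1})\le p_i\,\ep\phi(X+e_i).
\]
So \eqref{eq:hyp} holds with $X_0=0$. Negatively associated indicators \citep{jp} are negatively related, directly from the definitions.

Summing \eqref{eq:hyp} over $i$, with $\phi$ a function of the coordinate sum, gives $W^\star\le_{st}W+1$. Thus \eqref{eq:dj} remains available, and we may take the better of the two bounds.

\begin{corollary}\label{cor:nr}
If $W$ is a sum of negatively related indicators with means $p_1,\ldots,p_n\le p$, then
\[
R_W\le\min\Big\{\sum_ip_i,\ \Big(\sqrt{\textstyle\sum_ip_i(1-p_i)}+2p\Big)^2\Big\}.
\]
\end{corollary}

When all the $p_i$ equal $p$, the second entry is strictly smaller as soon as $\lambda>16$, whatever the value of $p$.

\subsection{Log-concavity and ultra log-concavity}

Suppose that the support of $W$ is an interval. For $k$ in the support, put
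\[
\delta(k)=1-\frac{P(k-1)P(k+1)}{P(k)^2},\qquad
\kappa(k)=\frac{P(k)}{P(k+1)}-\frac{P(k-1)}{P(k)}=\frac{P(k)\delta(k)}{P(k+1)},
\]
where $\kappa=\infty$ at the top of a finite support. The bound of \citet[Theorem 1.5]{johnson} is $R_W\le\sup_k1/\kappa(k)$. The supremum can be replaced by an average.

\begin{theorem}\label{thm:lc}
If the support of $W$ is an interval on which $\delta>0$, then
\begin{equation}\label{eq:H}
R_W\le H_W:=\ep\Big[\frac1{\kappa(W)}\Big]=\sum_{k:P(k)>0}\frac{P(k+1)}{\delta(k)} .
\end{equation}
\end{theorem}

This is a lattice version of the harmonic mean bound of \citet{veysseire} for Riemannian manifolds, and the proof in Section~\ref{sec:proofs} adapts his argument. It is the first step towards Theorem~\ref{thm:ind}.

\begin{definition}[\citealp{liggett,pemantle}]
Let $W$ have interval support. It is $\ulc\infty$ if $k!P(k)$ is log-concave. It is $\ulc n$ if $W\le n$ and $P(k)/\binom nk$ is log-concave.
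\end{definition}

\begin{corollary}\label{cor:ulc}
If $W$ is $\ulc\infty$ with mean $\lambda>0$, then $R_W\le H_W\le\lambda$. The second inequality is strict unless $W$ is Poisson, or Poisson conditioned on a set $\{0,\ldots,N\}$. If $W$ is $\ulc n$, then
\[
R_W\le\lambda-\frac{\ep[W(W-1)]}{n+1}.
\]
\end{corollary}

\begin{proof}
The two hypotheses say, respectively, that
\[
\frac1{\delta(k)}\le k+1\qquad\text{and}\qquad\frac1{\delta(k)}\le k+1-\frac{k(k+1)}{n+1},
\]
with $\delta(k)>0$. Substitute these in \eqref{eq:H}. In the first case, $H_W=\lambda$ requires that $P(0)>0$ and that $\delta(k)=1/(k+1)$ whenever $P(k+1)>0$. Then $k!P(k)$ is geometric on the support.
\end{proof}

\subsection{Stronger and weaker assumptions}

Indicators $X_1,\ldots,X_n$ are \emph{strongly Rayleigh} \citep{bbl} if $\ep\prod_i z_i^{X_i}\neq0$ whenever all the $z_i$ have positive imaginary part. Taking the $z_i$ equal shows that the generating function of their sum has only real zeros. It therefore factorises into Bernoulli generating functions, and Theorem~\ref{thm:ind} applies.

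\begin{corollary}\label{cor:sr}
If $W$ is a sum of strongly Rayleigh indicators, then $0\le R_W-\var W\le2$.
\end{corollary}

In the other direction, indicators with sum $W$ are \emph{totally negatively dependent} (TND) if $\cov(X_i,g(W-X_i))\le0$ for every $i$ and every increasing $g$. This is weaker than negative relation, but it still implies $W^\star\le_{st}W+1$ \citep{pp}. Under TND there is no bound on $R_W$ in terms of $v$.

\begin{example}\label{eg:tnd}
Let $n\ge2$, and start from a string of $n$ zeros followed by $n$ ones. With probability $(n-1)/(2n-1)$ flip one uniformly chosen zero. With the same probability flip one uniformly chosen one. With the remaining probability $1/(2n-1)$ flip every entry. The resulting indicators have means $1/n$ and $1-1/n$, so $v<2$.

For $i\le n$, the variable $W-X_i$ lies in $\{n-1,n,n+1\}$. It equals $n-1$ with probability $n/(2n-1)$, both unconditionally and given $X_i=1$. Given $X_i=1$, it never equals $n+1$. This proves the TND inequality for $i\le n$. The case $i>n$ follows by complementing all entries and exchanging the two halves. However, the test function $g(k)=I(k>n)$ gives $R_W\ge n(n-1)/(2n-1)$.
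\end{example}

\section{Examples and comparison with earlier bounds}\label{sec:egs}

We begin with a lower bound. It shows that the correction in \eqref{eq:main} has the right order, and that $v$ cannot be replaced there by $\var W$.

\begin{lemma}\label{lem:lower}
Let $0<m<n$ be integers, $p=m/n$, $v=np(1-p)$ and $B\sim\Bin(n,p)$. For $0<\varepsilon<1$ there are $n$ negatively related indicators, each of mean $p$, whose sum $W_\varepsilon$ has variance $\varepsilon v$ and satisfies
\[
\liminf_{\varepsilon\to0}R_{W_\varepsilon}\ge v+p\,\ep[m-B\mid B<m].
\]
As $v\to\infty$, the right-hand side is $v+(1+o(1))\,p\sqrt{2v/\pi}$.
\end{lemma}

\begin{proof}
With probability $\varepsilon$ take independent indicators of mean $p$, and otherwise take the indicators of a uniformly random $m$-subset. Both laws are negatively related and have the same marginals. For fixed marginals the defining inequalities are linear in the law, so the mixture is negatively related.

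Let $g(k)=(m-k)_+$. Then $\var g(W_\varepsilon)=\varepsilon\,\ep[g(B)^2]+O(\varepsilon^2)$ and $\ep[\Delta g(W_\varepsilon)^2]=\varepsilon\,\pr(B<m)$. The binomial identity $\ep[(B-m)g(B)]=\ep[p(n-B)\Delta g(B)]$ gives
\[
\ep[g(B)^2]=\ep\big[(v+p(m-B))I(B<m)\big],
\]
which proves the bound. The asymptotic form follows from the central limit theorem, since $(B-m)/\sqrt v$ has second moment $1$.
\end{proof}

\subsection{Comparison with earlier bounds}

The criteria of \citet{miclo} determine $R_W$ up to a constant factor, and they require estimates of the mass function and its tails. Theorem~\ref{thm:main} uses only the marginal means. Theorem~\ref{thm:ind} uses only the variance, and leaves a bounded additive gap.

\begin{example}\label{eg:bin}
Let $W\sim\Bin(n,p)$ with $0<p<1$, and put $v=np(1-p)$. The bound \eqref{eq:dj} places $R_W$ in an interval of length $np^2$. In fact
\begin{equation}\label{eq:bin}
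\frac{v+2p^2(1-1/n)}{1+4p^4/v^2}\le R_W\le v+\frac{2n}{n+1}\,p^2 .
\end{equation}
The upper bound is the $\ulc n$ case of Corollary~\ref{cor:ulc}. For the lower bound, write $z=k-np$ and
\[
h(k)=\tfrac12\big(z^2-(1-2p)z-v\big),\qquad g(k)=z-\frac{2p}{v}\,h(k).
\]
In terms of the independent summands, $h(W)=\sum_{i<j}(X_i-p)(X_j-p)$. This is uncorrelated with $W$ and has variance $v^2(1-1/n)/2$, so $\var g(W)=v+2p^2(1-1/n)$. Since $\Delta h(k)=z+p$,
\[
\ep[\Delta g(W)^2]=(1-2p^2/v)^2+4p^2/v=1+4p^4/v^2 .
\]
This proves \eqref{eq:bin}. Thus $R_W=v+2p^2+O(1/n)$ for fixed $p$. Taking $p$ close to $1$ proves the optimality claim in Theorem~\ref{thm:ind}.
\end{example}

\begin{example}
Let $W$ be hypergeometric, counting the marked items in a sample of size $n$ from $N$ items of which $m$ are marked. Its generating function has only real zeros \citep{vm}, so
\[
0\le R_W-\frac{mn(N-m)(N-n)}{N^2(N-1)}\le2 .
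\]
The upper bound of \citet{dj} is $mn/N$. For $m=n=N/2$ this is $N/4$, whereas $R_W=N/16+O(1)$.
\end{example}

\subsection{Further examples}

In each of the following, the improvement on \eqref{eq:dj} is by an unbounded factor.

\begin{example}
Throw $m$ balls independently and uniformly into $n$ urns, and let $W$ count the urns holding at least $c$ balls. The indicators are increasing functions of distinct multinomial counts, so they are negatively associated \citep{jp}. Fix $c\ge1$ and $t\in\mathbb R$, and let $m/n=\log n+(c-1)\log\log n+t+o(1)$. Then $\lambda\sim n$, while $v\to e^{-t}/(c-1)!$. By Corollary~\ref{cor:nr}, $R_W$ stays bounded.
\end{example}

\begin{example}
Let each of $m$ independent balls fall in urn $j$ with probability $2^{-j}$, $j\ge1$, and let $W$ count the occupied urns among the first $n$. The indicators are again negatively associated, and their means can be close to either end of $[0,1]$. Since $(1-x)^2\ge1-2x$,
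\[
v=\sum_{j=1}^n\big\{(1-2^{-j})^m-(1-2^{-j})^{2m}\big\}
\le\sum_{j=1}^n\big\{(1-2^{-j})^m-(1-2^{1-j})^{m}\big\}\le1 .
\]
Hence $R_W\le9$ for all $m$ and $n$, although $\lambda\ge(1-e^{-1})\min\{n,\lfloor\log_2m\rfloor\}$.
\end{example}

\begin{example}
Let $W$ count the positive eigenvalues of an $n\times n$ GUE matrix, so that $\lambda=n/2$. The eigenvalues form a determinantal process with a Hermitian kernel of rank $n$, so $W$ has the law of a sum of $n$ independent indicators \citep{hkpv}. Its variance is asymptotic to $(\log n)/(2\pi^2)$ \citep{gustavsson}. By Theorem~\ref{thm:ind}, the same is true of $R_W$.
\end{example}

\section{Poisson approximation and the Poincar\'e constant}\label{sec:pois}

Write $d_W$ for the total variation distance between the law of $W$ and $\Po(\lambda)$. For $W$ with finite variance, Theorem 1.2 of \citet{dj} states that
\[
d_W\le\frac{1-e^{-\lambda}}{\lambda}\Big\{|\lambda-R_W|+\sqrt{R_W(R_W-\var W)}\Big\}.
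\]
They observe that for $\Bin(n,p)$ this, combined with \eqref{eq:dj}, gives a factor $\sqrt p$ where the best known bound has $p$. That loss comes from the estimate of $R_W$. Using \eqref{eq:bin} together with $\var W\le R_W\le\lambda$ gives
\[
d_W\le(1-e^{-\lambda})\big(1+\sqrt{2/\lambda}\big)\,p\le(1+\sqrt2)\,p .
\]
This recovers the classical order for $\lambda\ge1$.

For independent summands with large total mean, near equality in \eqref{eq:dj} is in fact equivalent to closeness to the Poisson law.

\begin{corollary}
If $W$ is as in Theorem~\ref{thm:ind} and $\lambda\ge1$, then
\[
\frac1{32}\Big(1-\frac{R_W}\lambda\Big)\le d_W\le1-\frac{R_W}{\lambda}+\frac{2p}{\lambda}.
\]
Hence, along a sequence of such variables with $\lambda\to\infty$, we have $d_W\to0$ if and only if $R_W/\lambda\to1$.
\end{corollary}

\begin{proof}
For $\lambda\ge1$, the bounds of \citet{bh} give $\theta/32\le d_W\le\theta$, where $\theta=\sum p_i^2/\lambda=1-\var W/\lambda$. Now use $R_W-2p\le\var W\le R_W$.
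\end{proof}

The equivalence fails under negative relation alone. In Lemma~\ref{lem:lower}, let $p\to0$ and $m\to\infty$, with $\varepsilon\to0$ fast enough. Then $R_W/\lambda\to1$, but $\pr(W=m)\to1$.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:lc} and \ref{thm:ind}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

For $p\in[0,1]$, define the kernel $\chi(j,k)=I(j<k)+(1-p)I(j=k)$.

\begin{theorem}\label{thm:crit}
Let $W$ be $\Z^+$-valued with mean $\lambda<\infty$, and let $p\in[0,1]$ and $C\ge0$. Suppose that for every $k\in\Z^+$,
\begin{align}
\ep\big[(\lambda-W-p/2)\,\chi(W,k)\big]&\le C\,P(k),\label{eq:L}\\
\ep\big[(W-\lambda-p/2)\,I(W>k)\big]&\le C\,P(k).\label{eq:U}
\end{align}
Then $R_W\le(\sqrt C+p)^2$.
\end{theorem}

When $p=0$ and $C=\lambda$, each condition is equivalent to $W^\star\le_{st}W+1$. The proof modifies the Cauchy--Schwarz argument of \citet{klaassen} and \citet{dj} by setting aside a fraction $p$ of the first increment.

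\begin{proof}
For integers $0\le j<j'$,
\[
g(j')-g(j)=p\,\Delta g(j)+\sum_k\chi(j,k)I(j'>k)\,\Delta g(k).
\]
The weights in the sum are non-negative and add up to $j'-j-p$. They all vanish if $j\ge j'$. Let $W'$ be an independent copy of $W$, so that $\var g(W)=\ep[(g(W')-g(W))^2I(W<W')]$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\sqrt{\var g(W)}\le p\sqrt{\ep[\Delta g(W)^2]}+\Big(\sum_kT(k)\,\Delta g(k)^2\Big)^{1/2},
\]
where $T(k)=\ep[(W'-W-p)\,\chi(W,k)I(W'>k)]$. Write
\[
W'-W-p=(\lambda-W-p/2)+(W'-\lambda-p/2).
\]
By independence, \eqref{eq:L} and \eqref{eq:U},
\[
T(k)\le C\,P(k)\big\{\pr(W>k)+\ep\chi(W,k)\big\}\le C\,P(k).\qedhere
\]
\end{proof}

We need \eqref{eq:L} and \eqref{eq:U} with $C$ close to $v$. Testing \eqref{eq:hyp} on functions of $W-X_i$ gives, in place of $C$, a conditional expectation such as $\ep[\sum_ip_i(1-X_i)\mid W=k]$. This can be far larger than $v$ on a rare level $k$, as in Example~\ref{eg:tnd}. The next lemma removes the excess by inserting a monotone weight in the test functions. It is stated so as to apply to both $X$ and $-X$.

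\begin{lemma}\label{lem:trunc}
Let $Y$ be an integrable random vector in a finite product $\mathcal Y$ of intervals of $\Z$, and let $S=\sum_iY_i$. For each $i$, let $u_i,d_i:\mathcal Y\to[0,\infty)$ be affine functions of $y_i$ alone. Assume that:
\begin{enumerate}
\item[(a)] $u_i$ is decreasing, $d_i$ is increasing, and $d_i(y)-u_i(y)=y_i-\ep Y_i$;
\item[(b)] $u_i(y)=0$ whenever $y+e_i\notin\mathcal Y$, and terms with this factor are read as zero;
\item[(c)] $\ep[u_i(Y)\phi(Y+e_i)]\le\ep[d_i(Y)\phi(Y)]$ for every bounded decreasing $\phi$ on $\mathcal Y$.
\end{enumerate}
Let $0\le w_i\le p\le1$ and $v\ge0$. Put $Q=\sum_iw_id_i$ and $Z=\sum_iw_iu_i$, and assume that $\min\{Q,Z\}\le pv$ on $\mathcal Y$. Then, with $\eta=p\sqrt v/2+p$, for every $k\in\Z$,
\[
\ep\big[(\ep S-S-p/2)I(S<k)\big]\le\ep\Big[\Big(\sum_id_i(Y)-Q(Y)+Z(Y)+\eta\Big)I(S=k)\Big].
\]
\end{lemma}

\begin{proof}
For $t\ge0$ define
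\[
s_t=\Big(1-\frac{Z+t}{Q}\Big)_+\quad(\text{with } s_t=0\text{ where }Q=0),\qquad s=\frac{s_0+s_{2\eta}}2 .
\]
Since $Q$ is increasing and $Z$ is decreasing, these functions are increasing, with values in $[0,1]$. Hence
\[
\phi_i(y)=(1-w_is(y))\,I\Big(\sum_jy_j\le k\Big)
\]
is bounded and decreasing. Write $\Delta_is(y)=s(y+e_i)-s(y)$. Apply (c) to $\phi_i$ and sum over $i$. With all functions evaluated at $Y$, this gives
\[
\ep\Big[\Big(\sum_iu_i-sZ-\sum_iw_iu_i\Delta_is\Big)I(S<k)\Big]\le\ep\Big[\Big(\sum_id_i-sQ\Big)I(S\le k)\Big].
\]
By (a), this rearranges to
\begin{equation}\label{eq:rearr}
\ep\big[(\ep S-S+\Gamma)I(S<k)\big]\le\ep\Big[\Big(\sum_id_i-sQ\Big)I(S=k)\Big],
\qquad\Gamma=s(Q-Z)-\sum_iw_iu_i\Delta_is .
\end{equation}
Since $s_tQ=(Q-Z-t)_+$, we have $sQ\ge Q-Z-\eta$. It therefore suffices to prove that $\Gamma\ge-p/2$ on $\mathcal Y$.

We first show that, for every $t\ge0$,
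\begin{equation}\label{eq:loss}
\sum_iw_iu_i\,\Delta_is_t\le p .
\end{equation}
Fix $y$. If $Z=0$ then every term vanishes, so assume $Z>0$ and put $M=\max\{Q,Z\}$. By (a), a step from $y$ to $y+e_i\in\mathcal Y$ replaces $(Q,Z)$ by $(Q+a,Z-b)$, where $a,b\ge0$, $a+b=w_i$ and $Z-b\ge0$. Therefore
\[
s_t(y+e_i)\le\Big(1-\frac{Z-b+t}{M+a}\Big)_+=\frac{(M-Z-t+w_i)_+}{M+a}\le\frac{(M-Z-t)_+}{M}+\frac{w_i}M=s_t(y)+\frac{w_i}M .
\]
The sum in \eqref{eq:loss} is thus at most $pZ/M\le p$.

Now put $D=Q-Z$, and note that $s_tD\ge0$ for every $t\ge0$. There are two cases.

If $D\le2\eta-p$, then $s_{2\eta}$ vanishes at $y$ and at every $y+e_i$, because one step raises $D$ by $w_i\le p$. Only $s_0$ contributes to the sum in $\Gamma$, and \eqref{eq:loss} gives $\Gamma\ge-p/2$.

If $D>2\eta-p=p\sqrt v+p$, then $Z=\min\{Q,Z\}\le pv$ and $D(D-p)\ge p^2v$. Hence $D^2\ge p(D+pv)\ge pQ$, so $s_0D=D^2/Q\ge p$. Using \eqref{eq:loss} for both values of $t$, we get $\Gamma\ge p/2-p=-p/2$.
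\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\lambda_i=\ep X_i$, and adopt the convention $p_0=0$. On $\mathcal X=\Z^+\times\{0,1\}^n$ define
\[
u_0=\lambda_0,\quad d_0=x_0,\qquad u_i=p_i(1-x_i),\quad d_i=(1-p_i)x_i\quad(i\ge1).
\]
Then $d_i-u_i=x_i-\lambda_i$ for all $i$. Since $v=\lambda_0+\sum_{i\ge1}p_i(1-p_i)$,
\begin{equation}\label{eq:rates}
\sum_{i=0}^nu_i=v-\sum_{i=0}^np_i(x_i-\lambda_i),\qquad
\sum_{i=0}^nd_i=v+\sum_{i=0}^n(1-p_i)(x_i-\lambda_i).
\end{equation}

For every bounded increasing $\psi$ on $\mathcal X$ we have
\begin{equation}\label{eq:stein}
\ep[d_i(X)\psi(X)]\le\ep[u_i(X)\psi(X+e_i)],\qquad
\ep[d_i(X)\psi(X-e_i)]\le\ep[u_i(X)\psi(X)].
\end{equation}
To see this, extend $\psi$ to $(\Z^+)^{n+1}$ by capping coordinates $1,\ldots,n$ at $1$. For $i=0$ the first inequality is \eqref{eq:hyp}. For $i\ge1$, apply \eqref{eq:hyp} to $x\mapsto\psi(x^{i\to1})$ and subtract $p_i\ep[X_i\psi(X)]$ from both sides. The second inequality is the first one applied to the increasing function $x\mapsto\psi((x-e_i)\vee0)$.

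\emph{Verification of \eqref{eq:L}.} Apply Lemma~\ref{lem:trunc} with $Y=X$ and $w_i=p-p_i$. Condition (c) is the first inequality of \eqref{eq:stein} with $\psi=-\phi$. Since $p-p_i\le p(1-p_i)$ and $u_i\le\lambda_i$, we have $Z\le pv$. Also $Q-Z=\sum_iw_i(x_i-\lambda_i)$, so \eqref{eq:rates} gives
\[
\sum_id_i(X)-Q(X)+Z(X)=v+(1-p)(W-\lambda).
\]
The lemma yields
\[
\ep\big[(\lambda-W-p/2)I(W<k)\big]\le\big\{v+\eta+(1-p)(k-\lambda)\big\}P(k).
\]
Adding $(1-p)(\lambda-k-p/2)P(k)$ to both sides proves \eqref{eq:L} with $C=v+\eta$.

\emph{Verification of \eqref{eq:U}.} Apply the lemma to $Y=-X$ at level $-k$, with the roles of $u_i$ and $d_i$ exchanged and with $w_i=p_i$. Condition (c) is now the second inequality of \eqref{eq:stein}. In terms of $x$,
\[
Q=\sum_{i\ge1}p_i^2(1-x_i),\qquad Z=\sum_{i\ge1}p_i(1-p_i)x_i .
\]
Since $(1-p)p_i\le p(1-p_i)$,
\[
\min\{Q,Z\}\le(1-p)Q+pZ\le p\sum_{i\ge1}p_i(1-p_i)\le pv .
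\]
By \eqref{eq:rates}, $\sum_iu_i-Q+Z=v$. The lemma therefore gives \eqref{eq:U} with $C=v+\eta$.

\emph{Conclusion.} Theorem~\ref{thm:crit} now shows that
\[
\sqrt{R_W}\le p+\sqrt{v+\tfrac12p\sqrt v+p}.
\]
If $\frac32\sqrt v+p\ge1$, the quantity under the last root is at most $(\sqrt v+p)^2$, and \eqref{eq:main} follows. Otherwise $p<1$ and $\sqrt v<\frac23(1-p)$. As noted in Section~\ref{sec:negdep}, \eqref{eq:hyp} implies $R_W\le\lambda$. Since $v\ge(1-p)\lambda$,
\[
R_W\le\frac v{1-p}=v+\frac{pv}{1-p}\le v+\tfrac23p\sqrt v\le(\sqrt v+2p)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lc}}

We combine a discrete Bochner identity, of the kind used by \citet{cdp} and \citet{johnson}, with Veysseire's idea of applying the Poincar\'e inequality to the derivative of its own extremal function.

Suppose first that the support is finite. A constant $W$ has $R_W=0$, so after a translation we may take the support to be $\{0,\ldots,N\}$ with $N\ge1$. Put $\mathcal E(g)=\sum_{k<N}P(k)\Delta g(k)^2$. The value $g(N+1)$ does not affect $\var g(W)$, so $\gamma=1/R_W$ is the minimum of $\mathcal E(g)/\var g(W)$ over non-constant $g$ on the support.

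Let $g$ be a minimiser with mean zero. Put $f(k)=\Delta g(k)$ for $0\le k<N$, and $f(-1)=f(N)=0$. With $r(k)=P(k-1)/P(k)$, the Euler--Lagrange equation is
\[
\gamma g(k)=r(k)f(k-1)-f(k),\qquad0\le k\le N .
\]
Take differences, using $\kappa(k)=r(k+1)-r(k)$, to get
\[
\gamma f(k)=-\Delta f(k)+r(k)\Delta f(k-1)+\kappa(k)f(k),\qquad0\le k<N .
\]
Multiply by $P(k)f(k)$ and sum. Since $r(0)=0$ and $f(N)=0$, summation by parts gives
\[
\gamma\,\ep[f(W)^2]=\mathcal E(f)+K,\qquad K=\sum_{k<N}P(k)\kappa(k)f(k)^2>0 .
\]
But $\mathcal E(f)\ge\gamma\var f(W)$. With the Cauchy--Schwarz inequality, this yields
\[
K\le\gamma\,(\ep f(W))^2\le\gamma\,K\,H_W .
\]
Hence $R_W\le H_W$.

If the support is infinite, condition on $W\le N$. This leaves $\kappa(k)$ unchanged for $k<N$, so the finite case gives
\[
\var\big(g(W)\mid W\le N\big)\le \frac{H_W\,\ep[\Delta g(W)^2]}{\pr(W\le N)^2}.
\]
Let $N\to\infty$. \qed

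\subsection{Proof of Theorem \ref{thm:ind}}

Write $W=X_1+\cdots+X_n$ with independent indicators $X_i$ of means $p_i$. Constant summands only translate $W$, so we may assume that $0<p_i<1$. For $0\le k\le n$ put $\pi_i(k)=\pr(X_i=1\mid W=k)$, so that $\sum_i\pi_i(k)=k$, and put $\pi_i(-1)=0$.

\begin{lemma}\label{lem:delta}
For $0\le k\le n$ we have $\delta(k)>0$ and $1/\delta(k)\le k+1-\sum_i\pi_i(k)^2$.
\end{lemma}

\begin{proof}
We use a probabilistic form of the classical monomial expansion that proves log-concavity of the elementary symmetric polynomials. Let $X'$ be an independent copy of $X$, with sum $W'$. Condition on a value of the vector $X+X'$ with total $2k$. The number of coordinates where $X_i+X_i'=1$ is even, say $2J$, and on these coordinates the $X_i$ are conditionally independent fair bits. The events $W=k$ and $W=k+1$ therefore have conditional probabilities $4^{-J}\binom{2J}{J}$ and $4^{-J}\binom{2J}{J+1}$. The second is $J/(J+1)$ times the first. Averaging gives
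\[
P(k+1)P(k-1)=\ep\Big[\frac J{J+1}\,I(W=W'=k)\Big],
\]
and so $\delta(k)=\ep[1/(J+1)\mid W=W'=k]>0$.

Given $W=W'=k$, the vectors $X$ and $X'$ are independent and $J=\sum_iX_i(1-X_i')$. Jensen's inequality now gives
\[
\frac1{\delta(k)}\le1+\sum_i\pi_i(k)(1-\pi_i(k))=k+1-\sum_i\pi_i(k)^2 .\qedhere
\]
\end{proof}

By Theorem~\ref{thm:lc}, Lemma~\ref{lem:delta} and Jensen's inequality,
\begin{equation}\label{eq:pi}
R_W\le\lambda-\sum_i\ep[\pi_i(W-1)^2]\le\lambda-\sum_i\big(\ep\,\pi_i(W-1)\big)^2 .
\end{equation}
Let $P_i$ be the mass function of $W-X_i$, which is log-concave by Lemma~\ref{lem:delta}. Then
\[
\pi_i(k)=\frac{p_iP_i(k-1)}{p_iP_i(k-1)+(1-p_i)P_i(k)}
\]
is increasing in $k$. Hence $\varepsilon_i=\ep[\pi_i(W)-\pi_i(W-1)]$ is non-negative, and $\sum_i\varepsilon_i=\pr(W\ge1)\le1$. Since $\ep\,\pi_i(W)=p_i$, \eqref{eq:pi} becomes
\[
R_W\le\lambda-\sum_i(p_i-\varepsilon_i)^2\le\sum_ip_i(1-p_i)+2\sum_ip_i\varepsilon_i\le\var W+2p .
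\]
The lower bound comes from linear functions, and the optimality of the constant $2$ was shown in Example~\ref{eg:bin}. \qed

\end{document}
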